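# Statistical and computational limits of free-knot smoothing for variance components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how weak a variance component of a sample of curves can be and still be found. The curves are Gaussian, have $s$ derivatives in an $L^\gamma$ sense with $\gamma<2$, and are observed on a common grid with Gaussian errors of known variance. Provided that there are more curves than knots, free-knot splines attain the optimal threshold up to a logarithm. Principal component analysis in a fixed basis behaves as if the curves had only $s-b$ derivatives, where $b=1/\gamma-1/2$. A polynomial-time knot search behaves as if they had $s-b/2$, and under a planted clique hypothesis no polynomial-time method improves this exponent. The standard hypothesis suffices when the sample size dominates the cube of the number of knots; otherwise we use its bipartite form. For curves of bounded variation in white noise, with bounded eigenvalues, the optimal, polynomial-time and fixed-basis rates for the eigenvalues are $n^{-2/5}$, $n^{-3/8}$ and $n^{-1/3}$. We also find the minimax rate for the shape of a weak, well-separated leading component.

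*Key words and phrases:* Besov space; Functional data analysis; Planted clique; Spatial adaptation; Variance components.

## 1 Introduction

A principal component analysis of curves usually ends with a judgement about the small components. For the noisy Canadian precipitation data, Gervini (2006) reports the eigenvalues .574, .058, .014 and .006. Whether a component like the last can be told apart from noise depends on how the data are smoothed. Gervini estimated each component by a spline with free knots, and found by simulation that this resolves local features better than smoothing splines do. He proved consistency for a fixed grid and a fixed number of knots, and he computed the estimator by a stepwise search that need not find the optimum. This leaves two questions. How much do free knots gain, and how much of the gain can an efficient algorithm deliver?

For the mean function the answer is classical. Suppose that it has $s$ derivatives in $L^\gamma$ with $\gamma<2$, so that its roughness may be concentrated in a few places, and put $b=1/\gamma-1/2$. Linear smoothers then behave as if there were only $s-b$ derivatives, and wavelet shrinkage recovers the whole difference at almost no computational cost (Donoho and Johnstone, 1998).

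We show that variance components behave differently. Consider $n$ Gaussian curves of smoothness $s$, observed at $m$ equispaced points with Gaussian errors of known variance. For a fixed noise level, a fine enough grid and more curves than knots, the smallest eigenvalue that can be detected is
$$(nm^2)^{-2u/(4u+1)},$$
up to a logarithm, where

- $u=s$ for free knots, and no method does better;
- $u=s-b/2$ for a polynomial-time knot search, and under a planted clique hypothesis no polynomial-time method has a better exponent;
- $u=s-b$ for the eigenvalues in any one fixed basis.

Under that hypothesis, then, exactly half of the smoothness gained by spatial adaptation is available in polynomial time. Our upper bounds hold for all eigenvalues simultaneously, with no assumption on the rank or the eigenvalue gaps. The free and the polynomial-time searches do not use the smoothness parameters.

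Rates for functional principal components under homogeneous smoothness have been studied by Hall, Müller and Wang (2006), Amini and Wainwright (2012), Bourarach et al. (2026) and Yan and Yao (2026). Shen, Han and Han (2020) give minimax rates for free-knot regression with a single curve.

The closest work concerns sparse principal components. Johnstone and Lu (2009) introduced the screening of wavelet coefficients by their variances. Birnbaum et al. (2013), Ma (2013) and Cai, Ma and Wu (2015) obtained minimax rates. Berthet and Rigollet (2013), Gao, Ma and Zhou (2017) and Brennan and Bresler (2019) derived computational lower bounds from the planted clique problem. We borrow their techniques, as indicated in the proofs. In those papers the sparsity, the dimension and the eigenvalue are separate parameters. Here a single smoothness condition on the curves ties them together, and the barrier appears as a loss in the exponent of a one-dimensional smoothing problem. We know of no earlier result of this kind for functional data. The index $s-b/2$ also arises, for purely statistical reasons, in testing for a nonzero mean (Lepski and Spokoiny, 1999).

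Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 works out an example. The proofs are in the Appendix.

## 2 Free-knot spline estimation

### 2.1 The model

We observe
$$x_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad t_j=(j-1)/m,\quad i\le n,\quad j\le m,$$
with $m\ge8$ and $n\ge2$. The $X_i$ are independent copies of a centred Gaussian process $X$ on $[0,1)$. The errors are independent of them and i.i.d. $N(0,\sigma^2)$, with $\sigma$ known. An unknown mean can be removed by Helmert contrasts, at the cost of one curve.

We identify functions with their values on the grid and write $\langle u,v\rangle=u^\top v/m$. Define
$$\Gamma u=\mathrm E\{\langle X,u\rangle X\},\qquad Vu=\frac1n\sum_{i=1}^n\langle \mathbf x_i,u\rangle\mathbf x_i .$$
Then $\mathrm EV=\Sigma:=\Gamma+\delta^2I$, where $\delta^2=\sigma^2/m$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and unit eigenvectors $\phi_k$ of $\Gamma$ are the variance components in model (5) of Gervini (2006). We write $A_U$ for the compression of an operator $A$ to a subspace $U$, and $\lambda_k(A)$ for the $k$th largest eigenvalue of $A$. The latter is zero if $k$ exceeds the dimension.

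Fix a spline order $r\ge1$. For an interval $I$, let
$$\omega(I)=\inf_P\ \sup_{t\in I}\ [\mathrm E\{X(t)-P(t)\}^2]^{1/2},$$
where $P$ ranges over random polynomials of degree less than $r$. For $0<\gamma<2$ and $1/\gamma\le s\le r$, the class $\mathcal C=\mathcal C(s,\gamma,R)$ consists of the processes with
$$\Big\{2^{-j}\sum_{|I|=2^{-j}}\omega(I)^\gamma\Big\}^{1/\gamma}\le R\,2^{-js}\qquad\text{for all }j\ge0. \tag{1}$$
The sum is over half-open dyadic intervals. This is a dyadic form of the Besov condition $B^s_{\gamma,\infty}$. Put
$$b=1/\gamma-1/2,\qquad s_0=s-b,\qquad s_1=s-b/2 .$$

Let $L=\log(mn)$ and $T=nm^2R^4/\sigma^4$, and assume $T\ge1$. For $u>0$ define
$$N_u=\min\{m,\ T^{1/(4u+1)}\},\qquad \theta_u=\delta^2(N_u/n)^{1/2}. \tag{2}$$
Here $N_u$ is the order of the number of knots that will be used. If $N_u<m$, then $\theta_u=R^2T^{-2u/(4u+1)}$. The positive constants $c$ and $C$ depend only on $(r,s,\gamma)$ and may change from line to line.

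### 2.2 Estimation of the variance components

Let $\mathcal S(\boldsymbol\tau)$ be the space of right-continuous splines of order $r$ with knots $\boldsymbol\tau$. Let $p(\boldsymbol\tau)$ count the knots with multiplicity. An $r$-fold knot imposes no continuity. On the grid it has the same effect as $r$ simple knots between two neighbouring design points.

Given a collection $\mathcal K$ of knot vectors, we estimate $\lambda_k$ by
$$\hat\lambda_k=\sup_{\boldsymbol\tau\in\mathcal K}\left[\frac{\lambda_k(V_{\mathcal S(\boldsymbol\tau)})}{(1+\eta_{p(\boldsymbol\tau)})^2}-\delta^2\right]_+,\qquad \eta_p=(\sqrt r+3)\Big\{\frac{(p+1)L}{n}\Big\}^{1/2}. \tag{3}$$
For $k=1$ and a given number of knots, the quantity maximised is Gervini's criterion (6). We compare three collections.

The *free search* takes all knot vectors.

The *fixed search* takes a single vector, with $r$-fold knots at the multiples of $1/N$, where $N$ is the power of two in $[N_{s_0},2N_{s_0})$.

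The *screened search* uses a discrete version of the basis of Alpert (1993). Let $\mathcal P_N$ be the space of piecewise polynomials of degree less than $r$ on $N$ equal cells. Start with an orthonormal basis of $\mathcal P_1$. For each dyadic $I$ with $|I|>1/m$, consider the functions supported on $I$ that are polynomials of degree less than $r$ on each half of $I$ and are orthogonal to $\mathcal P_1$. Add an orthonormal basis of this space, which has at most $r$ elements. The result is an orthonormal basis $\{\psi\}$ of $\mathbb R^m$, made of splines with at most $3r$ knots. The search proceeds as follows.

1. Flag $I$ if one of its basis vectors satisfies $\langle\psi,V\psi\rangle>(1+2\eta_{3r})^2\delta^2$.
2. For each power of two $N<2m$, form $\boldsymbol\tau_N$. It has $r$-fold knots at the multiples of $1/N$, and at the ends and midpoints of the flagged intervals of length at most $1/N$.
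3. Take $\mathcal K=\{\boldsymbol\tau_N\}$.

This requires $O(\log m)$ eigenvalue decompositions of order at most $m$.

## 3 Asymptotics and inference

**Theorem 1** *Let $X\in\mathcal C$. With probability at least $1-1/n$,*
$$0\le\lambda_k-\hat\lambda_k\le CL^{1/2}\theta_u\,(1+\lambda_k/\delta^2)\qquad\text{for all }k\ge1,$$
*where $u=s$ for the free search, $u=s_1$ for the screened search and $u=s_0$ for the fixed search. The first inequality does not require (1).*

The $\hat\lambda_k$ are therefore simultaneous lower confidence bounds, and they give a rule for choosing the number of components. On the event of Theorem 1, $\hat q=\#\{k:\hat\lambda_k>0\}$ does not exceed the rank of $\Gamma$. If $N_uL\le cn$, it counts every component with $\lambda_k\ge CL^{1/2}\theta_u$.

For the lower bounds, let $\mathcal R_\lambda$ be the set of rank-one members of $\mathcal C$ with $\lambda_1=\lambda$. The *error* of a test of $X\equiv0$ against $\mathcal R_\lambda$ is its size plus its largest probability of a type II error.

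**Theorem 2** *There is $c>0$ with the following properties.*

1. *If $N_s\le n$ and $\lambda=c\theta_s$, every test has error at least $0.9$.*
2. *If $N_{s_0}\le n$ and $\lambda=c\theta_{s_0}$, every test based on the eigenvalues of $V_U$, for a non-random subspace $U$ of any dimension, has error at least $0.9$.*

Part 2 covers fixed-knot regression splines, truncated Fourier series and unsmoothed principal components.

Optimality of the screened search rests on one of two unproved, widely used hypotheses; see Brennan and Bresler (2019, 2020). Each asserts that, for every rational $\zeta\in(0,1/2)$, no randomised polynomial-time test for the problem described has a sum of error probabilities with upper limit less than one.

**(PC)** Distinguish the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lfloor N^{1/2-\zeta}\rfloor$ randomly chosen vertices.

**(BPC)** Distinguish an $N'\times N$ matrix of fair bits from the same matrix with a randomly placed $\lfloor N'^{1/2-\zeta}\rfloor\times\lfloor N^{1/2-\zeta}\rfloor$ submatrix of ones. Here $N'\ge N$ is any efficiently computable, polynomially bounded function of $N$.

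A polynomial-time procedure may be randomised, and it receives the data rounded to polynomially many binary digits. We write $\ell(u,v)=1-\langle u,v\rangle^2$ for the squared sine of the angle between two unit vectors.

**Theorem 3** *Let $s$ and $\gamma$ be rational and $R=1$. Let $m$, $\sigma^2$ and $\lambda$ be rational powers of $n$, with $m$ rounded up. Suppose that $m\to\infty$, $T\to\infty$ and $\lambda\le n^{-\kappa}\theta_{s_1}$ for some $\kappa>0$. Assume either (PC) and $N_{s_1}^3=o(n)$, or (BPC) and $N_{s_1}\le n$. Then:*

1. *The error of every polynomial-time test of $X\equiv0$ against $\mathcal R_\lambda$ has upper limit at least one.*
2. *If also $\lambda\ge\theta_s$, every polynomial-time estimator $\hat\phi$ satisfies*
$$\limsup_{n\to\infty}\ \sup_{\mathcal R_\lambda}\mathrm E\,\ell(\hat\phi,\phi_1)=1.$$

Under these assumptions, when $\theta_s$ is smaller than $\theta_{s_1}$ by a power of $n$, no polynomial-time knot search, stepwise or otherwise, has the statistical performance of the free search.

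We turn to the shape of the components. Let $\mathcal C_\lambda$ consist of the members of $\mathcal C$, of any rank, with $\lambda_1=\lambda$ and $\lambda_2\le\lambda/2$. Define
$$M_\lambda=\min\{m,\ (R^2n\lambda/\delta^4)^{1/(2s+1)}\},\qquad \Psi(\lambda)=\frac{M_\lambda\delta^4}{n\lambda^2}.$$
If $M_\lambda<m$, then $\Psi(\lambda)=(\theta_s/\lambda)^{(4s+1)/(2s+1)}$.

**Theorem 4** *In parts 1–3, suppose that $\theta_s\le\lambda\le\delta^2$.*

1. *Every estimator satisfies $\sup_{\mathcal R_\lambda}\mathrm E\,\ell(\hat\phi,\phi_1)\ge c\Psi(\lambda)$.*
2. *Let $p=\lceil C_1M_\lambda\rceil$, for a sufficiently large $C_1=C_1(r,s,\gamma)$. Let $\hat\phi$ be Gervini's estimator, maximising $\langle u,Vu\rangle$ to within $\delta^2/n$ over unit splines with $p$ knots. Then $\sup_{\mathcal C_\lambda}\mathrm E\,\ell(\hat\phi,\phi_1)\le CL\Psi(\lambda)$.*
3. *There is a polynomial-time estimator, not depending on $(s,\gamma,R,\lambda)$, with $\sup_{\mathcal C_\lambda}\mathrm E\,\ell(\hat\phi,\phi_1)\le CL^2\Psi(\lambda)$ whenever $\lambda\ge CL^{1/2}\theta_{s_1}$.*
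4. *Let $X\in\mathcal C$ and $\lambda_{k-1}\ge2\lambda_k\ge4\lambda_{k+1}$, with $\lambda_k>0$ and $\lambda_0=\infty$. Let $\hat\phi_k$ be the $k$th eigenvector of $V_{\mathcal S(\boldsymbol\tau_N)}$, where $N$ is the power of two in $[N_{s_1},2N_{s_1})$. With probability at least $1-1/n$,*
$$\ell(\hat\phi_k,\phi_k)\le CL^{1/2}\theta_{s_1}(\lambda_k^{-1}+\delta^{-2}).$$

Theorems 3 and 4 together describe an abrupt transition for a weak leading component. Above $\theta_{s_1}$, efficient estimation costs only logarithms. Below it, under the assumptions of Theorem 3, efficient estimators are asymptotically orthogonal to the truth in the worst case, along a subsequence. This is so even where the minimax risk is polynomially small.

Finally, more computing time buys the remaining smoothness continuously. The lower bound below is unconditional, but it applies only to polynomial statistics.

**Theorem 5** *Let $0\le\alpha\le1$ and $u=s-(1-\alpha)b/2$, and suppose that $N_uL\le cn$.*

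1. *There is a test with running time $\exp(CN_u^\alpha L)$ and size at most $1/n$ whose power is at least $1-2/n$ for every $X\in\mathcal C$ with $CL^{1/2}\theta_u\le\lambda_1\le\delta^2$.*
2. *For $\lambda=c\theta_u$ there is a prior on $\mathcal R_\lambda$ such that every polynomial $f$ in the data of degree at most $N_u^\alpha$ satisfies $|\mathrm E_1f-\mathrm E_0f|\le0.1\,\mathrm{sd}_0(f)$. The subscripts refer to the prior mixture and to $X\equiv0$.*

## 4 Example: Curves with a derivative of bounded variation

Suppose that $X^{(r-1)}$ has finite expected total variation. Taylor's formula and Gaussianity give
$$\omega(I)\le(\pi/2)^{1/2}|I|^{r-1}\,\mathrm E\,\mathrm{TV}(X^{(r-1)};I).$$
So (1) holds with $s=r$ and $\gamma=1$, and polynomial time costs a quarter of a derivative. The processes used in our lower bounds have bounded expected variation (Lemma 3), so those bounds also hold on this smaller class.

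The table gives the exponent of $1/T$ in the threshold when $N_{s_0}<m$. Its last row is a more inhomogeneous class.

| Class | Free knots | Polynomial time | Fixed basis |
|---|---|---|---|
| $s=r,\ \gamma=1$ | $\frac{2r}{4r+1}$ | $\frac{4r-1}{8r}$ | $\frac{2r-1}{4r-1}$ |
| $s=r=1,\ \gamma=1$ | $2/5$ | $3/8$ | $1/3$ |
| $s=r=4,\ \gamma=1$ | $8/17$ | $15/32$ | $7/15$ |
| $s=r=4,\ \gamma=1/4$ | $8/17$ | $9/20$ | $1/3$ |

For cubic splines with $\gamma=1$, fixed $\sigma$ and $m=n$, we have $N_{s_1}\asymp n^{3/16}$, so (PC) suffices in Theorem 3.

In the white noise calibration $\sigma^2=m=n$ with $R=1$, we have $\delta=1$ and $T=n$. Since $s_1>1/2$, (PC) now suffices for every rational pair $(s,\gamma)$. If $\lambda_1\le1$, Theorem 1 bounds $\max_k|\hat\lambda_k-\lambda_k|$ by $CL^{1/2}n^{-2u/(4u+1)}$. An estimator with error less than $\lambda/2$ yields a test, so Theorems 2 and 3 show that the three exponents are optimal in their respective senses. The table then lists ordinary rates of convergence for the eigenvalues.

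## A Appendix: Proofs

Put $d_\psi=\langle\psi,\Gamma\psi\rangle$. For a power of two $N$, let $F_N$ be the set of basis vectors attached to intervals of length at most $1/N$. These vectors span the orthogonal complement of $\mathcal P_N$, and $F_N$ is empty if $N\ge m$. From (2),
$$\theta_uN_u^{2u}\le R^2,\qquad\text{and}\qquad R^2N^{-2u}\le\delta^2(N/n)^{1/2}\ \text{ if }N_u\le N<m. \tag{4}$$

**Lemma 1** *With probability at least $1-1/n$, for all $p\ge0$ and all splines $v$ with at most $p$ knots,*
$$(1-\eta_p)_+^2\langle v,\Sigma v\rangle\le\langle v,Vv\rangle\le(1+\eta_p)^2\langle v,\Sigma v\rangle. \tag{5}$$

*Proof.* The splines with at most $p$ knots lie in a union of at most $m^p$ piecewise polynomial spaces, each of dimension $d\le r(p+1)$. For an $n\times d$ standard Gaussian matrix $G$, with probability at least $1-2e^{-x^2/2}$ all unit vectors $z$ satisfy $\big|\,\|Gz\|-\sqrt n\,\big|\le\sqrt d+x$ (Davidson and Szarek, 2001). Apply this to the whitened data in each space, with $x^2=9(p+1)L$, and sum the failure probabilities. ■

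We use two more standard facts. First, suppose that $\lambda_1\le\delta^2$ and that $V$ is computed from $n'$ curves. Bernstein's inequality gives, for fixed unit vectors $v,w$ and $1\le x\le n'$,
$$\mathrm P\{|\langle v,(V-\Sigma)w\rangle|>C\delta^2(x/n')^{1/2}\}\le2e^{-x}. \tag{6}$$
Second, suppose that each coordinate $y_\psi$ of a vector $y$ is observed with error at most $h$. If the observations not exceeding $2h$ in absolute value are set to zero, the result $\tilde y$ satisfies
$$\|\tilde y-y\|^2\le9\sum_\psi\min(y_\psi^2,h^2). \tag{7}$$

**Lemma 2** *If $X\in\mathcal C$, then $\sum_{F_N}d_\psi\le CR^2N^{-2s_0}$. Moreover, for $K>0$,*
$$\sum_{F_N}\min(d_\psi,h)\le CKh\qquad\text{whenever }h\ge R^2N^{-2s_0}K^{-2b-1}.$$
*In that case at most $CK$ of these $d_\psi$ exceed $h$.*

*Proof.* An interval with $|I|>1/m$ contains at most $2m|I|$ design points. Its basis vectors annihilate polynomials, so they satisfy $d_\psi\le2|I|\omega(I)^2$. By (1), the vectors attached to intervals of length $2^{-j}$ satisfy
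$$\sum d_\psi^{\gamma/2}\le CR^\gamma2^{-js_0\gamma}.$$
Summing over $2^j\ge N$ gives $\sum_{F_N}d_\psi^{\gamma/2}\le CR^\gamma N^{-s_0\gamma}$. The first claim follows because $\gamma<2$. The second follows from $\min(d,h)\le h(d/h)^{\gamma/2}$ and $2b+1=2/\gamma$. ■

**Proof of Theorem 1:** Work on the event (5). By the min-max principle,
$$\lambda_k(V_{\mathcal S(\boldsymbol\tau)})\le(1+\eta_{p(\boldsymbol\tau)})^2(\lambda_k+\delta^2),$$
so $\hat\lambda_k\le\lambda_k$.

Let $P$ be the projection onto $U=\mathcal S(\boldsymbol\tau)$, and let $D=\mathrm{tr}\{(I-P)\Gamma\}$ be the variance lost by projecting. The nonzero eigenvalues of $\Gamma_U$ are those of
$$\Gamma^{1/2}P\Gamma^{1/2}=\Gamma-\Gamma^{1/2}(I-P)\Gamma^{1/2}.$$
Weyl's inequality therefore gives
$$\lambda_k-D\le\lambda_k(\Gamma_U)\le\lambda_k. \tag{8}$$
Combining this with (5), for every $\boldsymbol\tau\in\mathcal K$,
$$\hat\lambda_k\ge\lambda_k-D-4\eta_{p(\boldsymbol\tau)}(\lambda_k+\delta^2).$$
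When $k>\dim U$ or $\eta_{p(\boldsymbol\tau)}\ge1$, this holds simply because $\hat\lambda_k\ge0$. It remains to find $\boldsymbol\tau\in\mathcal K$ with $p(\boldsymbol\tau)\le CN_u$ and $D\le CL^{1/2}\theta_u$. Let $N$ be the power of two in $[N_u,2N_u)$. If $N\ge m$, the space $\mathcal P_N$ has $D=0$, so assume $N<m$.

*Fixed search.* Lemma 2 and (4) give $D\le CR^2N^{-2s_0}\le C\theta_{s_0}$.

*Free search.* Apply Lemma 2 with $K=N$ and $h=R^2N^{-2s-1}$. Take the span of $\mathcal P_N$ and the vectors of $F_N$ with $d_\psi>h$. It lies in a spline space with
$$p(\boldsymbol\tau)\le CN,\qquad D\le CR^2N^{-2s}. \tag{9}$$
Now use (4).

*Screened search.* We may assume $\eta_{3r}\le1/2$, since otherwise the assertion is trivial. Put $h=\eta_{3r}\delta^2$. By (5), a vector that triggers a flag has $d_\psi>h$, and any other vector has $d_\psi\le Ch$. By (4),
$$h\ge\delta^2n^{-1/2}\ge R^2N^{-2s_1-1/2},$$
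so Lemma 2 applies with $K=N^{1/2}$. At most $CN^{1/2}$ intervals of length at most $1/N$ are flagged. Hence $p(\boldsymbol\tau_N)\le CN$ and $D\le CN^{1/2}h\le CL^{1/2}\theta_{s_1}$. ■

All the lower bounds use the following construction.

**Lemma 3** *For $1\le N\le m/8$ there are smooth functions $g_1,\dots,g_N$ that are orthonormal on the grid, are orthogonal to constants, and have the following property. Let $v\in\mathbb R^N$ have $K$ nonzero entries, each equal to $\pm K^{-1/2}$. Put $\phi_v=\sum v_lg_l$ and $X=\lambda^{1/2}Z\phi_v$, with $Z$ standard normal. Then (1) holds with radius $C\lambda^{1/2}K^bN^{s_0}$. When $s=r$ and $\gamma=1$, the same quantity bounds $\mathrm E\,\mathrm{TV}(X^{(r-1)})$.*

*Proof.* Fix a smooth $g$ supported in $(0,1)$, with $0\le g\le1$ and $g=1$ on $[1/4,3/4]$. Divide $[0,1)$ into $N$ equal cells, and place a rescaled copy of $g$ on each half of each cell. The sum of a copy over the grid, and the sum of its square, lie between $m/(8N)$ and $m/N$. The two copies in cell $l$ therefore have a linear combination $g_l$ with mean zero and norm one on the grid, and with $|g_l^{(i)}|\le CN^{i+1/2}$ for $i\le r$.

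If $2^j\le N$, at most $2K$ dyadic intervals of length $2^{-j}$ meet the support of $\phi_v$. Each has $\omega(I)\le C(\lambda N/K)^{1/2}$. This gives (1) at level $j$, because $s\ge1/\gamma$.

If $2^j>N$, at most $3K2^j/N$ such intervals meet the support. Each has $\omega(I)\le C(\lambda N/K)^{1/2}(N2^{-j})^r$. This gives (1) at level $j$, because $s\le r$.

The bound on the variation follows by integrating $|\phi_v^{(r)}|$. ■

Together with (4), Lemma 3 shows that for $s_0\le u\le s$,
$$X\in\mathcal R_\lambda\qquad\text{if}\qquad N\le N_u,\quad K\le2N^{(u-s_0)/b},\quad\lambda\le c\theta_u. \tag{10}$$

Write $\nu=\lambda/\delta^2$. Let $\Lambda_v$ be the likelihood ratio of $n$ observations from $N(0,I+\nu vv^\top)$ with respect to $N(0,I)$, where $v$ is a Euclidean unit vector. For $\nu\le1/2$, a Gaussian integral gives
$$\mathrm E_0\Lambda_v\Lambda_{v'}=\{1-\nu^2(v^\top v')^2\}^{-n/2}\le\exp\{n\nu^2(v^\top v')^2\}. \tag{11}$$

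**Proof of Theorem 2:** Let $v$ and $v'$ be independent, and uniform either on the unit sphere of $\mathbb R^d$ or on $\{\pm d^{-1/2}\}^d$. The even moments of $d^{1/2}v^\top v'$ are at most those of a standard normal variable. By (11), the $\chi^2$ divergence of the resulting mixture from the null is at most
$$(1-2n\nu^2/d)^{-1/2}-1.$$
The total variation distance is thus at most $0.1$ if $\nu\le1/2$ and $n\nu^2/d$ is small enough.

Take $N=\max(1,\lfloor N_u/8\rfloor)$, so that $N\ge N_u/16$, with $u=s$ in part 1 and $u=s_0$ in part 2. Then $n\nu^2\le16c^2N$ and $\nu\le c$.

For part 1, use (10) with $K=N$ and random signs.

For part 2, let $P$ be the projection onto $U$ and let $d=\dim U$. Since $\sum_l\|Pg_l\|^2\le d$, some $l$ satisfies
$$\|Pg_l\|^2\le\min(1,d/N)\le(d/N)^{1/2}.$$
The process $\lambda^{1/2}Zg_l$ belongs to $\mathcal R_\lambda$, by (10) with $K=1$. Within $U$ it gives a spike of strength $\nu'=\nu\|Pg_l\|^2$, and $n\nu'^2\le16c^2d$. The eigenvalues of $V_U$ have the same law if the direction of this spike is made uniform on the sphere of $U$. The first paragraph applies. ■

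**Proof of Theorem 3:** We may assume that $\kappa<1$ is rational, and we take $\zeta=\kappa/4$. Given $N$, choose $n$ of polynomial size with $8N\le N_{s_1}\le CN$. Then $\nu\le Cn^{-\kappa}(N/n)^{1/2}$.

We transform an instance of the clique problem into a $2n\times N$ matrix $Y$. Up to $o(1)$ in total variation, its rows will be i.i.d. $N(0,I)$ under the null. Under the alternative they will be i.i.d. $N(0,I+\nu vv^\top)$ given $v$, where $v=K^{-1/2}\mathbf 1_S$ and $|S|=K\asymp N^{1/2-\zeta}$. The steps are adapted from Ma and Wu (2015), Brennan, Bresler and Huleihel (2019) and Brennan and Bresler (2019, 2020).

*From bits to Gaussians.* Let $0<a\le Cn^{-\kappa/4}$. Write $f_a$ for the $N(a,1)$ density and put $\rho=\min(f_a/f_0,2)$. Given a bit, draw $z\sim N(0,1)$ repeatedly. Accept it with probability $\rho(z)/2$ if the bit is one, and with probability $1-\rho(z)/2$ otherwise. Stop after $n$ trials.

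Since $\int|\rho f_0-f_a|\le Ce^{-c/a^2}$, the two output densities are close in $L^1$ to $f_a$ and $2f_0-f_a$, respectively. Thus a one becomes $N(a,1)$ and a fair bit becomes $N(0,1)$. The errors are smaller than any power of $1/n$.

*Reduction from (PC).* Start with a graph on $N/4$ vertices, and embed its vertices at random in $\{1,\dots,N\}$. Fill the remaining off-diagonal entries of a symmetric matrix with fair bits. Draw $B\sim\mathrm{Bin}(N,1/2)$. Put ones on the diagonal at the embedded vertices and at $(B-N/4)_+$ other random positions, and put zeros elsewhere on the diagonal.

Under the null, the diagonal is independent of the other entries, and it consists of fair bits up to an error $\mathrm P(B<N/4)$. Under the alternative, condition on the image $S$ of the clique. The diagonal is again independent of the other entries and equals one on $S$. Its other ones form a uniform subset of size $B-K$, unless $B<N/4$. The distance between $\mathrm{Bin}(N,1/2)-K$ and $\mathrm{Bin}(N-K,1/2)$ is $O(K/\sqrt N)=o(1)$. So, up to $o(1)$, we have a symmetric matrix with ones on $S\times S$ and independent fair bits elsewhere.

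Convert these bits to Gaussians with $a=\nu(2n)^{1/2}/K\le Cn^{-\kappa/2}$. On the diagonal use $a/\sqrt2$ and multiply the result by $\sqrt2$. We obtain $M=G$ under the null and $M=G+aKvv^\top$ under the alternative. Here $G$ is a symmetric Gaussian matrix with variances one off the diagonal and two on it. With $\Omega=I$ or $\Omega=I+\nu vv^\top$, respectively,
$$W:=2nI+(2n)^{1/2}M=2n\Omega+(2n)^{1/2}G .$$

In a basis beginning with $v$, replacing $G$ by $\Omega^{1/2}G\Omega^{1/2}$ changes $N$ variances by factors $1+O(\nu)$. The Kullback–Leibler divergence is $O(N\nu^2)=o(1)$. When $N^3=o(n)$, the law of $2nI+(2n)^{1/2}G$ is within $o(1)$ in total variation of the Wishart law with $2n$ degrees of freedom and identity scale (Jiang and Li, 2015; Bubeck et al., 2016). Hence $W$ is within $o(1)$ of the Wishart law with scale $\Omega$.

Set $Y=OW^{1/2}$, where $O$ is a uniformly distributed $2n\times N$ matrix with orthonormal columns. If $W$ is not positive definite, set $Y=0$. Since $OW^{1/2}$ has the conditional law of a Gaussian sample given its cross-product matrix, $Y$ has the required distribution.

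*Reduction from (BPC).* Take $N'=2n$, and let the planted submatrix have size $K'\times K$. Draw $Q\sim\chi^2_{2n}$ and convert the bits with $a^2=Q\nu/(K'K)$. With probability tending to one,
$$a^2\le Cn^{-\kappa}(nN)^\zeta\le Cn^{-\kappa/2}.$$
Under the alternative, the result is a standard Gaussian matrix plus $(\nu Q)^{1/2}wv^\top$, for a unit vector $w$. Multiply on the left by a uniform orthogonal matrix. This turns $Q^{1/2}w$ into a standard Gaussian vector independent of the noise, and gives $Y$.

*From $Y$ to curves.* Let $\mathbf x_i=\delta\sum_lY_{il}g_l$, and add independent noise of covariance $\delta^2I$ on the orthogonal complement of the $g_l$. These are observations from $X\equiv0$ or from $X=\lambda^{1/2}Z\phi_v$. By (10), the latter process lies in $\mathcal R_\lambda$ for large $n$.

With probability $1-o(1)$, all the steps can be carried out in polynomial time to any polynomial number of digits. The limiting coordinates are Gaussian with variance at least $\sigma^2$. Keeping polynomially many extra digits therefore changes the rounded data with probability $o(1)$.

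A test contradicting part 1, applied to the first $n$ curves, would now contradict the assumed hypothesis.

For part 2, suppose that $\inf_{\mathcal R_\lambda}\mathrm E\langle\hat\phi,\phi_1\rangle^2\ge\beta$ for some $\beta>0$ and all large $n$. Then $\langle\hat\phi,\phi_1\rangle^2\ge\beta/2$ with probability at least $\beta/2$. Compute $\hat\phi$ from the first $n$ curves and the covariance $V'$ from the others. Reject if
$$\langle\hat\phi,V'\hat\phi\rangle>\delta^2+\beta\lambda/4 .$$
Given $\hat\phi$, the statistic is distributed as $\langle\hat\phi,\Sigma\hat\phi\rangle\chi^2_n/n$. Since $\nu\sqrt n\ge N_s^{1/2}\to\infty$, the size tends to zero and the power is at least $\beta/2-o(1)$. This again contradicts the hypothesis. ■

**Proof of Theorem 4:** In parts 1–3, the assumption $\theta_s\le\lambda\le\delta^2$ implies $M_\lambda\ge1$ and $1/n\le\Psi\le1$. Events of probability $O(1/n)$ can therefore be ignored. Recall that $\ell^{1/2}$ satisfies the triangle inequality.

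*Part 1.* Take $N=\max(1,\lfloor M_\lambda/8\rfloor)$ and $a^2=c/(n\nu^2)$. For $w\in\{\pm1\}^N$, let
$$\phi^w=(1-Na^2)^{1/2}+a\sum_lw_lg_l .$$
Constants do not affect (1). By Lemma 3, the process $\lambda^{1/2}Z\phi^w$ satisfies (1) with squared radius $C\lambda a^2N^{2s+1}$, which is at most $R^2$ for small $c$.

If $w$ and $w'$ differ in $H$ places, then
$$\ell(\phi^w,\phi^{w'})=1-(1-2a^2H)^2\ge2a^2H.$$
If $H=1$, the Kullback–Leibler divergence between the two samples is
$$\frac{n\nu^2\,\ell(\phi^w,\phi^{w'})}{2(1+\nu)}\le2c.$$
Assouad's lemma (Tsybakov, 2009, Section 2.7) bounds the risk below by a constant multiple of $Na^2$, which is of order $\Psi$.

*Part 2.* We may assume that $L\Psi$ is small, so that $\eta_{2p}\le1$. Let $N$ be the power of two in $[M_\lambda,2M_\lambda)$. The construction (9) gives a spline space with at most $p$ knots and $D\le C\lambda\Psi$. Let $v$ be the normalised projection of $\phi_1$ onto it. Then $e_0^2:=\ell(v,\phi_1)\le D/\lambda\le C\Psi$.

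Put $e^2=\ell(\hat\phi,\phi_1)$. We have
$$\langle v,\Gamma v\rangle\ge\lambda(1-e_0^2),\qquad\langle\hat\phi,\Gamma\hat\phi\rangle\le\lambda(1-e^2/2).$$
By (5), the compression of $V-\Sigma$ to the span of $v$ and $\hat\phi$ has norm at most $6\eta_{2p}\delta^2$. The difference of the projections onto $v$ and $\hat\phi$ has trace norm at most $2(e+e_0)$. The definition of $\hat\phi$ now gives
$$\lambda e^2/2\le\lambda e_0^2+12\eta_{2p}\delta^2(e+e_0)+\delta^2/n .$$
It follows that $e^2\le CL\Psi$.

*Part 3.* We use thresholded power iterations, as in Ma (2013). We may assume that $L^2\Psi$ is small, so that $n\ge CL^2$.

Run the screened search on half of the curves. Let $v$ be the leading eigenvector for a knot vector attaining $\hat\lambda_1$. By (5) and the proof of Theorem 1,
$$\langle v,\Gamma v\rangle\ge\hat\lambda_1\ge0.95\lambda.$$
So the angle between $v$ and $\pm\phi_1$ has tangent at most $1/3$.

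Divide the other curves into $\lceil\log_2n\rceil$ groups of nearly equal size. For each group in turn, with sample covariance $V'$, compute $(V'-\delta^2I)v$. Threshold its coordinates at $2h$, where $h=C\delta^2L/\sqrt n$, and normalise to get the new $v$.

By (6), with probability $1-O(1/n)$, the coordinates at every step are within $h$ of those of $\Gamma v$. By the Cauchy–Schwarz inequality, $\langle\psi,\Gamma v\rangle^2\le\lambda d_\psi$. Apply (7) and Lemma 2, with $K=N$ as in part 2 and threshold $h^2/\lambda$. The thresholded vector is within $e\lambda$ of $\Gamma v$, where
$$e^2\le CNh^2/\lambda^2\le CL^2\Psi.$$
We may assume $e\le0.01$. Since $\lambda_2\le\lambda/2$, a tangent $x\le1/3$ is replaced by one that is at most $0.51x+1.1e\le1/3$. The final tangent is at most $n^{-1/2}+3e$, which proves the bound.

*Part 4.* Put $U=\mathcal S(\boldsymbol\tau_N)$, $\eta=\eta_{p(\boldsymbol\tau_N)}$ and
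$$e=L^{1/2}\theta_{s_1}(\lambda_k^{-1}+\delta^{-2}).$$
We may assume that $e$ is small. On the event (5), the proof of Theorem 1 gives $D\le Ce\lambda_k$ and $\eta(\lambda_k+\delta^2)\le Ce\lambda_k$.

Let $(\lambda_l',v_l)$ be the eigenpairs of $\Gamma_U$, and let $\xi=\lambda_k(V_U)$. By (5), (8) and the gap assumption, for $l\ne k$,
$$\min\{|\lambda_k-\lambda_l'|,\ |\xi-\delta^2-\lambda_l'|\}\ge c\max(\lambda_l',\lambda_k).$$

With $P$ the projection onto $U$, we have
$$(\lambda_k-\lambda_l')\langle v_l,\phi_k\rangle=\langle\Gamma^{1/2}v_l,\ \Gamma^{1/2}(I-P)\phi_k\rangle .$$
The vectors $\Gamma^{1/2}v_l$ are orthogonal, with squared norms $\lambda_l'$, and $\|\Gamma^{1/2}(I-P)\phi_k\|^2\le D$. Bessel's inequality gives $\sum_{l\ne k}\langle v_l,\phi_k\rangle^2\le CD/\lambda_k$. Also $\|(I-P)\phi_k\|^2\le D/\lambda_k$. Hence $\ell(v_k,\phi_k)\le Ce$.

Next write $V_U=\Sigma_U^{1/2}(I+E)\Sigma_U^{1/2}$, where $\|E\|\le3\eta$ by (5). Then
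$$(\xi-\delta^2-\lambda_l')\langle v_l,\hat\phi_k\rangle=(\lambda_l'+\delta^2)^{1/2}\langle v_l,E\Sigma_U^{1/2}\hat\phi_k\rangle .$$
Since $\|\Sigma_U^{1/2}\hat\phi_k\|^2\le C(\lambda_k+\delta^2)$, summing over $l\ne k$ gives
$$\ell(\hat\phi_k,v_k)\le C\eta^2(\lambda_k+\delta^2)^2/\lambda_k^2\le Ce^2.$$
The triangle inequality finishes the proof. ■

**Proof of Theorem 5:** Both parts adapt arguments of Ding et al. (2024).

*Part 1.* Let $N$ be the power of two in $[N_u,2N_u)$, and put
$$J=\lceil N^\alpha\rceil,\qquad K=(NJ)^{1/2},\qquad h=\delta^2(L/n)^{1/2}.$$
Call a unit vector a *seed* if it is proportional to a combination of at most $J$ elements of $F_N$, with integer coefficients in $[-J,J]$. There are at most $e^{CJL}$ seeds.

Let $G$ and $G'$ be $V-\delta^2I$ computed from the two halves of the sample. For a seed $w$, let $y_w$ be the part of $Gw$ in the span of $F_N$, thresholded at $2Ah$. Here $A$ is a large constant. Reject if $\lambda_1(G_{\mathcal P_N})>Ah\sqrt N$, or if some seed satisfies
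$$\langle w,Gw\rangle>Ah\sqrt J\qquad\text{or}\qquad\langle y_w,G'w\rangle>Ah\sqrt J\,\|y_w\| .$$

Suppose that $\lambda_1\le\delta^2$. Use the Gaussian matrix bound from Lemma 1 for the first statistic. Use (6) and a union bound for the others, conditioning on the first half of the sample for the last. With probability at least $1-1/n$, each statistic changes by at most its critical value when $G$ or $G'$ is replaced by $\Gamma$. This bounds the size.

We now show that acceptance forces $\lambda_1\le Ch\sqrt N$, outside a further event of probability $1/n$. By (4) and Lemma 2,
$$\sum_{F_N}\min(d_\psi,h/\sqrt J)\le CKh/\sqrt J=Ch\sqrt N. \tag{12}$$
Let $U$ be the span of the $\psi\in F_N$ with $d_\psi>h/\sqrt J$. Its dimension is at most $CK$. Splitting the identity into three projections in $\Gamma^{1/2}I\Gamma^{1/2}$ gives
$$\lambda_1\le\lambda_1(\Gamma_{\mathcal P_N})+\lambda_1(\Gamma_U)+Ch\sqrt N .$$
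On acceptance the first term is at most $2Ah\sqrt N$. It remains to bound the second when $U\ne\{0\}$.

Let $\phi$ be a leading unit eigenvector of $\Gamma_U$. Keep its $J$ largest coordinates, rescale to norm $J$, round to integers and normalise. This gives a non-random seed $w\in U$ with $\langle w,\phi\rangle\ge c(J/K)^{1/2}$. The part $y$ of $\Gamma w$ in the span of $F_N$ thus satisfies
$$\|y\|\ge\langle\Gamma w,\phi\rangle\ge c(J/K)^{1/2}\lambda_1(\Gamma_U). \tag{13}$$

On acceptance, $\langle w,\Gamma w\rangle\le2Ah\sqrt J$, so $y_\psi^2\le2Ah\sqrt J\,d_\psi$. For this one seed, (6) shows that all coordinates of $Gw-\Gamma w$ are at most $Ah$ in absolute value, with probability at least $1-1/n$. Then (7) and (12) give $\|y_w-y\|^2\le Ch^2K$.

Acceptance also gives $\langle y_w,y\rangle\le2Ah\sqrt J\|y_w\|$. Since $J\le K$, these two bounds imply $\|y\|\le Ch\sqrt K$. By (13),
$$\lambda_1(\Gamma_U)\le ChK/\sqrt J=Ch\sqrt N.$$

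*Part 2.* Take $N=\max(1,\lfloor N_u/8\rfloor)$ and $K=\lceil N^{(1+\alpha)/2}\rceil$. Give $v$ a uniformly random support of size $K$ and independent random signs. By (10), this defines a prior on $\mathcal R_\lambda$.

The Hermite generating function shows that $\Lambda_v$ has no components of odd degree, and that its component of degree $2d$ is proportional to $\nu^d$. Expand (11) in powers of $\nu^2$, as in Bandeira, Kunisky and Wein (2020). The supremum of $|\mathrm E_1f-\mathrm E_0f|^2/\mathrm{sd}_0(f)^2$ over the polynomials in question is at most
$$\sum_{1\le d\le8N^\alpha}\frac{(n/2)(n/2+1)\cdots(n/2+d-1)}{d!}\,\nu^{2d}\,\mathrm E(v^\top v')^{2d}.$$

The variable $Kv^\top v'$ is a sum of $H$ random signs, where $H$ is hypergeometric. The factorial moments of $H$ are at most those of a Poisson variable with mean $K^2/N$, so $\mathrm EH^d\le(K^2/N+d)^d$. As $d\le8K^2/N$,
$$\mathrm E(v^\top v')^{2d}\le K^{-2d}(2d-1)!!\,\mathrm EH^d\le d!\,(18/N)^d .$$
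Since also $d\le8n$, the sum is at most $\sum_{d\ge1}(162\,n\nu^2/N)^d$. This is less than $0.01$ for small $c$, because $n\nu^2\le16c^2N$. ■
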